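\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\logVor}{\operatorname{logVor}_{\mathcal M}}

\title{A short proof that logarithmic Voronoi boundaries\\ can be transcendental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Alexandr found two algebraic curves in the probability triangle that each have a logarithmic Voronoi cell with transcendental boundary. We give shorter proofs of both results. For the cuspidal curve, the inequality of arithmetic and geometric means yields an analytic boundary branch through the cusp, and the monodromy of the logarithm shows that it is not algebraic. The proof needs no numerical estimates, root counting, or Puiseux series. For the union of two lines, we keep the use of the Gelfond--Schneider theorem and shorten the irrationality step.
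\end{abstract}

\section{Introduction}

The logarithmic Voronoi cell at a point $p$ of a statistical model collects the data for which $p$ maximizes the likelihood. It is cut out by one linear inequality for each competing model point. The coefficients of these inequalities are logarithms, so the boundary of the cell has no evident reason to be algebraic, even when the model is.

The Euclidean case is different. Voronoi cells of real varieties are semialgebraic, and the cell at the singular point of the cuspidal cubic is bounded by a quartic \cite[Remark~2.4]{crsw}. Alexandr and Heaton \cite{ah} introduced the logarithmic cells, proved that they are polytopes for several classes of models, and asked whether their boundaries are algebraic or transcendental in general. Transcendence was already known to occur for maximum likelihood estimates of Gaussian mixtures \cite{ads}. Alexandr \cite{alexandr} answered the question with two examples, a union of two lines and a cuspidal curve. We know of no other proofs of those two theorems.

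\subsection*{Main results}

We reprove Theorems 3.1 and 4.1 of \cite{alexandr}, for the same models and the same cells. They keep their numbers here.

The main simplification concerns the cuspidal curve, whose cell at the singular point $p_0$ has a non-algebraic analytic boundary branch. In \cite{alexandr}, the branch is built near an edge of the simplex. Numerical bounds, asymptotic expansions, and the Newton--Puiseux theorem show that it is not algebraic. Placing it on the boundary of the cell then takes a study of all six complex roots of the likelihood equation, together with Rouch\'e's theorem.

We treat these two questions at different points of the curve. We build the branch at the data point $u=p_0$, where global maximality is the inequality $27xyz\leq1$. After dividing the likelihood difference by one of its logarithms, this extremum becomes nondegenerate and so survives perturbation. We then carry a hypothetical polynomial relation by analytic continuation to the point where the curve leaves the simplex. Winding around that point gives a contradiction. Our branch and the one in \cite{alexandr} are different arcs of the same analytic curve, and either arc proves the theorem.

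For the two lines, the cell at a specific rational point has a transcendental endpoint. Our change here is small. We follow the proof in \cite{alexandr}, but observe that its $3$-adic valuation alone excludes rational solutions, without any analysis of the other primes.

For the cusp, we take from \cite{alexandr} the parametrization, the linear equations for a tie, and the insight that the logarithmic singularity at the edge obstructs algebraicity. Disproving algebraicity by infinite monodromy is a classical method, associated with Newton's lemma on ovals; see \cite{vassiliev}. Our description of the cell by the minimum of a quotient is analogous to Federer's characterization of the reach \cite[Theorem~4.18]{federer}.

\section{Preliminaries}

All models below lie in the triangle $\Delta_2=\{u\in\mathbb R^3_{\geq0}:u_1+u_2+u_3=1\}$. The \textit{log-likelihood} of $p\in\Delta_2$ for data $u\in\Delta_2$ is $\ell_u(p)=\sum_j u_j\log p_j$, where $\log0=-\infty$ and $0\log0=0$. The \textit{logarithmic Voronoi cell} of a model $\mathcal M\subseteq\Delta_2$ at $p\in\mathcal M$ is
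$$
\logVor(p)=\{u\in\Delta_2:\ell_u(p)\geq\ell_u(p')\text{ for every }p'\in\mathcal M\}.
$$
It is convex because $\ell_u$ is linear in $u$. Its boundary $\partial\logVor(p)$ is taken within its affine span.

\section{The union of two lines}

Let $\mathcal M=L_1\cup L_2$, where
$$
L_1=\{p\in\Delta_2:p_2=\tfrac13\},\qquad L_2=\{p\in\Delta_2:p_1=\tfrac13\},
$$
and let $q=(\tfrac49,\tfrac13,\tfrac29)\in L_1$.

\begin{theorem}[Alexandr]\label{thm:lines}
There is a transcendental number $\beta\in(0,1)$ such that $(2,\beta,1)/(3+\beta)$ is an endpoint of the segment $\logVor(q)$. In particular, this boundary point has a transcendental coordinate.
\end{theorem}

As in \cite{alexandr}, the arithmetic input is the following classical result \cite[Theorem~10.1]{niven}.

\begin{theorem}[Gelfond--Schneider]\label{thm:gs}
Let $\alpha\neq0,1$ be algebraic and let $\beta$ be algebraic but not rational. Then every value of $\alpha^\beta$ is transcendental.
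\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lines}]
By concavity, $q$ maximizes $\ell_u$ on $L_1$ exactly when $u_1/q_1=u_3/q_3$. Hence the cell lies on the line $u_1=2u_3$. Take $u=(2,\beta,1)/(3+\beta)$ with $0<\beta\leq1$. The maximum of $\ell_u$ on $L_2$ is attained at $\frac13\bigl(1,\frac{2\beta}{\beta+1},\frac2{\beta+1}\bigr)$. Comparing this point with $q$, we find that $u$ is in the cell if and only if
$$
K(\beta):=\beta\log\frac{2\beta}{\beta+1}+\log\frac2{\beta+1}\leq\log\frac{32}{27}.
$$
Since $K'(\beta)=\log\frac{2\beta}{\beta+1}$, the function $K$ decreases strictly from $\log2$ to $0$ on $(0,1]$. So equality holds for exactly one $\beta\in(0,1)$, and this value gives an endpoint of the cell. It satisfies
\begin{equation}\label{eq:beta}
\left(\frac{2\beta}{\beta+1}\right)^{\beta}=\frac{16(\beta+1)}{27}.
\end{equation}

Suppose that $\beta$ is algebraic. The base in \eqref{eq:beta} lies in $(0,1)$, so Theorem~\ref{thm:gs} forces $\beta=m/n$ with coprime integers $0<m<n$. Raising \eqref{eq:beta} to the power $n$ gives
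$$
3^{3n}m^mn^n=2^{4n-m}(m+n)^{m+n}.
$$
Thus $3$ divides $m+n$, and therefore divides neither $m$ nor $n$. If $v$ is the exponent of $3$ in $m+n$, then $3n=(m+n)v$. The integer $v=3/(1+\beta)$ lies strictly between $\frac32$ and $3$, so $v=2$ and $\beta=\frac12$. But then $m+n=3$ and $v=1$, a contradiction.
\end{proof}

\section{The cusp}

Now let
$$
\mathcal M=\left\{(x,y,z)\in\Delta_2:(z-\tfrac13)^3=(x-y)^2\right\},\qquad p_0=(\tfrac13,\tfrac13,\tfrac13).
$$
Taking $t$ to be the real cube root of $x-y$ gives the parametrization $p(t)=(x(t),y(t),z(t))$ with
$$
3x=1-\tfrac32t^2(1-t),\qquad 3y=1-\tfrac32t^2(1+t),\qquad 3z=1+3t^2.
$$
Here $p(0)=p_0$ and $x(t)=y(-t)$. Let $r\in(0,1)$ be the unique positive root of $y$. It is a simple root, and $x(r)=r^3$ and $z(r)$ are positive. Since $\min(x(t),y(t))=y(|t|)$, we have $\mathcal M=p([-r,r])$, and all three coordinates are positive on $I=(-r,r)$. On $I$, set
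$$
\Lambda=(A,B,C)=(\log3x,\log3y,\log3z),
\qquad\text{so that}\qquad
\ell_u(p(t))-\ell_u(p_0)=u\cdot\Lambda(t).
$$

\begin{theorem}[Alexandr]\label{thm:cusp}
There is a real-analytic branch of $\partial\logVor(p_0)$ that lies in no proper real algebraic subset of the plane $u_1+u_2+u_3=1$.
\end{theorem}

If $p_0$ ties with a critical point $p(t)$ of $\ell_u$, then $u$ is orthogonal to $\Lambda(t)$ and $\Lambda'(t)$. We therefore begin with a lemma on their cross product.

\begin{lemma}\label{lem:monodromy}
Let $F(u_1,u_2,u_3)$ be a homogeneous polynomial such that $F(\Lambda\times\Lambda')=0$ on a nonempty open subinterval of $I$. Then $u_2$ divides $F$.
\end{lemma}

\begin{proof}
By analyticity, the identity holds on all of $I$. Continue it $k$ times around a small circle centered at $r$ in the complex $t$-plane. The functions $A$ and $C$ are holomorphic at $r$, and $\Lambda'=(x'/x,y'/y,z'/z)$ is rational, so these return to their initial values. The function $B$ gains $2\pi ik$. Since $(0,1,0)\times\Lambda'=(C',0,-A')$, we obtain
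$$
F\bigl(\Lambda\times\Lambda'+2\pi ik\,(C',0,-A')\bigr)=0\qquad\text{for all }k\in\mathbb Z,
$$
first for $t\in I$ near $r$, and then on all of $I$. For fixed $t$, the left side is a polynomial in $k$ with infinitely many zeros. Its coefficient of $k^{\deg F}$ must vanish, which says that $F(C',0,-A')=0$.

The rational function $A'/C'$ has a pole at $-r$, so it is not constant. Hence the binary form $F(u_1,0,u_3)$ vanishes on infinitely many lines through the origin, and is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cusp}]
We write down a non-algebraic arc through $p_0$ and then check that it bounds the cell.

\medskip
\noindent\textit{Construction of the branch.}
The functions $A,B,C$ have double zeros at $0$. Elsewhere on $I$ we have $C>0$ and, since $r<1$, also $A,B<0$. Thus $a=-A/C$ and $b=-B/C$ extend to positive analytic functions on $I$, with
\begin{equation}\label{eq:taylor}
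a(-t)=b(t)=\frac{\frac32t^2+\frac32t^3+\frac98t^4+O(t^5)}{3t^2-\frac92t^4+O(t^6)}
=\frac12+\frac12t+\frac98t^2+O(t^3).
\end{equation}
For $s>0$, put $f_s=a+sb$. Then, for every $h$,
\begin{equation}\label{eq:factor}
(1,s,h)\cdot\Lambda(\tau)=C(\tau)\bigl(h-f_s(\tau)\bigr),\qquad\tau\in I.
\end{equation}
Given $t$ near $0$, we choose $s$ and $h$ so that $h-f_s$ and its derivative both vanish at $\tau=t$:
$$
s(t)=-\frac{a'(t)}{b'(t)},\qquad h(t)=f_{s(t)}(t),\qquad u(t)=\frac{(1,s(t),h(t))}{1+s(t)+h(t)}.
$$
By \eqref{eq:taylor}, $s(t)=1-9t+O(t^2)$ and $h(0)=1$. So, for small $\delta>0$, the map $u$ embeds $(-\delta,\delta)$ as a real-analytic arc through $p_0$ in the interior of $\Delta_2$.

By \eqref{eq:factor}, $u(t)$ is orthogonal to $\Lambda(t)$ and $\Lambda'(t)$. Hence $\Lambda(t)\times\Lambda'(t)$ is a scalar multiple of $u(t)$, possibly zero. Suppose that the arc lies in a proper algebraic subset of the plane. Homogenizing an equation with $u_1+u_2+u_3$ gives a nonzero homogeneous polynomial $F$ that vanishes on the arc. As $u_2>0$ on the arc, we may cancel all factors $u_2$ from $F$. But $F(\Lambda\times\Lambda')=0$ on $(-\delta,\delta)$, contradicting Lemma~\ref{lem:monodromy}. So the arc is not algebraic, however small $\delta$ is.

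\medskip
\noindent\textit{Global maximality.}
For $\tau\in I\setminus\{0\}$, the inequality of arithmetic and geometric means gives $A+B+C=\log(27xyz)<0$. By \eqref{eq:factor}, this means that
$$
f_1(\tau)>1=f_1(0).
$$
By \eqref{eq:taylor}, $f_1''(0)=\frac92$, so $f_1''>0$ on some interval $J=[-\varepsilon,\varepsilon]\subset I$. Since $f_1\to\infty$ at both ends of $I$, the number $\mu=\inf_{I\setminus J}f_1$ is greater than $1$. As $a$ and $b$ are positive, every $s$ close enough to $1$ satisfies
$$
f_s''>0\ \text{ on }J,\qquad\quad
f_s\geq\min(1,s)\,\mu>\frac{1+s}2=f_s(0)\ \text{ on }I\setminus J.
$$
For such $s$, a critical point of $f_s$ in $J$ minimizes $f_s$ on all of $I$. Now $t$ is a critical point of $f_{s(t)}$ by construction. After shrinking $\delta$, we therefore have
$$
h(t)=\min_{\tau\in I}f_{s(t)}(\tau)\qquad\text{for }|t|<\delta.
$$

For positive data, the endpoints $p(\pm r)$ have log-likelihood $-\infty$ and can be ignored. Since $C>0$ on the dense subset $I\setminus\{0\}$ of $I$, equation \eqref{eq:factor} now shows that, for $|t|<\delta$ and $h>0$,
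$$
\frac{(1,s(t),h)}{1+s(t)+h}\in\logVor(p_0)\quad\Longleftrightarrow\quad h\leq h(t).
$$
Thus the cell is two-dimensional, and every point $u(t)$ of the arc lies on its boundary.
\end{proof}

\begin{thebibliography}{9}

\bibitem{alexandr}
Yulia Alexandr.
Boundaries of logarithmic Voronoi cells can be transcendental.
arXiv:2608.18434, 2026.

\bibitem{ah}
Yulia Alexandr and Alexander Heaton.
Logarithmic Voronoi cells.
\emph{Algebraic Statistics}, 12(1):75--95, 2021.

\bibitem{ads}
Carlos Am\'endola, Mathias Drton, and Bernd Sturmfels.
Maximum likelihood estimates for Gaussian mixtures are transcendental.
In \emph{Mathematical Aspects of Computer and Information Sciences (MACIS 2015)}, LNCS 9582, pages 579--590. Springer, 2016.

\bibitem{crsw}
Diego Cifuentes, Kristian Ranestad, Bernd Sturmfels, and Madeleine Weinstein.
Voronoi cells of varieties.
\emph{Journal of Symbolic Computation}, 109:351--366, 2022.
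Numbering as in arXiv:1811.08395.

\bibitem{federer}
Herbert Federer.
Curvature measures.
\emph{Transactions of the American Mathematical Society}, 93:418--491, 1959.

\bibitem{niven}
Ivan Niven.
\emph{Irrational Numbers}.
Mathematical Association of America, 1956.

\bibitem{vassiliev}
Victor A. Vassiliev.
Lacunas and local algebraicity of volume functions.
\emph{Journal of Singularities}, 18:350--357, 2018.

\end{thebibliography}

\end{document}
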